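# Writing on Dirty Tape: Exact Capacity for Strong Interference above an SNR Threshold, and Nearly Tight Converses for Weak Interference and Cooperative Encoders

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Gaussian channel with additive interference known causally to the transmitter, called the dirty tape channel, is studied in two regimes. In the limit of strong interference, its capacity is determined exactly at every Signal-to-Noise Ratio (SNR) above an absolute threshold, which is not evaluated numerically. The optimal precoder is the unique solution, in a specified class, of a one-dimensional integral equation. It is nonlinear, and it exceeds the standard inflated lattice rate by $(36/875+o(1))\,\mathrm{SNR}^{-7}$ nats. When the interference power $Q$ is small relative to the signal-plus-noise power $P+N$, linear cancellation is optimal to within $\exp\{-(\gamma-o(1))(P+N)/Q\}$, where $\gamma=\frac{\pi}{4}\ln^2 2$. This exponent is exact for $P\ge N$. For weak interference, the capacity regions of the two-user dirty tape Multiple Access Channel (MAC) with a common message or with conferencing encoders are also found, up to an exponentially small term and a term that vanishes with the noise power.**

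## I. INTRODUCTION

Shannon [2] expressed the capacity of a channel whose state is known causally to the transmitter as a maximum over distributions of maps from states to inputs. The non-causal case was solved by Gel'fand and Pinsker [3], and Costa [4] found that non-causally known Gaussian interference costs nothing. Costa's theorem persists when two encoders cooperate through a common message [5] or through a conference [6]. This was shown by Bross, Lapidoth and Wigger [7] for conferencing, and by Khosravi-Farsani and Marvasti [1] for both models. For causally known interference, [1] gives achievable regions without a converse and notes that even the single-user capacity is open.

The single-user problem goes back to Willems [8]. The closest earlier work is that of Erez, Shamai and Zamir [9]. For strong interference they reduced the capacity to an entropy minimization over arbitrary precoders on an interval of unbounded length. They also showed that the inflated lattice precoder has a gap to capacity that vanishes as the SNR grows. For finite interference power, Farsani, Akhbari and Aref [10] studied linear cancellation, which is the scheme used in [1]. Precoders for discrete interference were optimized in [11], [12]. To our knowledge, the Gaussian capacity has not been evaluated at any finite positive SNR. The MAC has a further difficulty: the encoders can exploit their common knowledge of past states, so Shannon strategies need not be optimal [13].

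In this paper, we first solve the minimization of [9] at all sufficiently large finite SNRs. The optimal precoder is periodic, has one jump per period, and is unique up to translation. The noiseless limit of this statement is the optimality of uniform quantization [14]. Passing from an asymptotic pattern to exact periodicity is in the spirit of Müller's theorem [15] for a different functional.

We then treat weak interference. Linear cancellation is never exactly optimal, but its gap is exponentially small, and we find the exponent when the SNR is at least one. The converse extends to both cooperative MACs of [1], for arbitrary causal codes.

Section II defines the models. Section III contains the results and proofs: strong interference in Section III-A, weak interference in Section III-B, and cooperative encoders in Section III-C. Section IV concludes.

## II. CHANNEL MODELS AND DEFINITIONS

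Logarithms are natural, $\Lambda(x):=\frac12\log(1+x)$, and $x_\pm:=\max(\pm x,0)$. We write $\varphi$ for the standard normal density, $h$ for differential entropy, and $\|\cdot\|$ for the $L^2$ norm. The letters $K$ and $c$ denote positive absolute constants that may change between occurrences.

*A) The single-user channel:* The output is
$$Y_t=X_t+S_t+Z_t,$$
where $S_t\sim\mathcal N(0,Q)$ and $Z_t\sim\mathcal N(0,N)$ are independent i.i.d. sequences. The input $X_t$ is a function of the message and $S^t$, and $\frac1n\sum_t\mathbb E X_t^2\le P$. All powers are positive, and the average error probability must vanish. By Shannon's theorem [2] with an input cost, the capacity is
$$C(P,Q)=\sup I(T;Y),\tag{1}$$
over strategies $X=x(T,S)$ with $T$ independent of $(S,Z)$ and $\mathbb EX^2\le P$. It is concave and nondecreasing in $P$. By scaling, we may take $N=1$.

*B) The two-user MACs:* Here $X_t=X_{1,t}+X_{2,t}$. Encoder $i$ has power $P_i$ and knows $S^t$ and its private message $W_i$.

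- In the MAC with common message (MACCM), both encoders also know $W_0$.
- In the MAC with conferencing encoders (MACCE), they hold a conference about their messages before seeing any state. They send at most $nC_{12}$ and $nC_{21}$ nats, as in [1], [6].

Messages are independent and uniform, and $W_i$ has rate $R_i$.

*C) Two facts about Gaussian noise:* For $Z\sim\mathcal N(0,1)$ independent of $W$, put $\mathsf I(W):=h(W+Z)-h(Z)$.

**(F1)** *If $\mathsf I(W)\to0$, then $W$ minus a suitable constant tends to zero in probability.*

Indeed, let $W'$ be an independent copy of $W$. Pinsker's inequality bounds the mean total variation distance between $\mathcal N(W,1)$ and $\mathcal N(W',1)$ by $\sqrt{2\mathsf I(W)}$. It remains to fix a suitable value of $W'$.

**(F2)** *Let $|W|\le\varepsilon\le1$, and let $\Omega$ be bounded with mean zero, with $(W,\Omega)$ independent of $Z$. The first two derivatives of $\mathsf I(W+t\Omega)$ at $t=0$ are $O(\varepsilon)\|\Omega\|$ and $(1+O(\varepsilon^2))\|\Omega\|^2$.*

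To see this, let $Y=W+Z$ have density $p$. The derivatives are
$$-\mathbb E[\Omega(\log p)'(Y)]=\mathbb E\big[\Omega(W-\mathbb E[W|Y])\big]$$
and
$$\mathbb E\big[\Omega^2(1-\operatorname{Var}(W|Y))\big]-\int\frac{(\mathbb E[\Omega\varphi'(y-W)])^2}{p(y)}\,dy.$$
Since $\mathbb E\Omega=0$, the last numerator is at most $\varepsilon^2\|\Omega\|^2\sup_{|u|\le1}\varphi''(y-u)^2$. Also $p(y)\ge\varphi(|y|+1)$. These bounds give (F2).

## III. MAIN RESULTS

### *III-A) The single-user channel with strong interference:*

Let $N=1$. A *precoder* of period $M$ is a locally square-integrable map $v:\mathbb R\to\mathbb R$ with $v(s+M)=v(s)+M$. It moves the interference $s$ to the point $v(s)$. Maps that agree almost everywhere are identified. Define
$$p_v(y):=\int_{\mathbb R}\varphi(y-v(s))\,ds,\qquad G_v:=\varphi*\log p_v .$$
The function $p_v$ is periodic with mean one. The rate, power and Fisher information of $v$ are
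$$\mathsf R(v):=\frac1M\int_0^M p_v\log p_v,\qquad \mathsf P(v):=\frac1M\int_0^M(v(s)-s)^2ds,\qquad \mathsf J(v):=\frac1M\int_0^M\frac{(p_v')^2}{p_v}.$$

An *inflated lattice* precoder has $v(s)=(1-\alpha)s$ for $|s|<M/2$. Let $R_{\rm IL}(P)$ be its rate at power $P$ with the standard choice $\alpha=P/(1+P)$.

***Theorem 1 (Strong interference):*** There are absolute constants $\varepsilon>0$ and $P_0$ such that the following holds for every $P\ge P_0$.

**I)** There is exactly one pair $(\Delta,v^*)$ such that $v^*$ is an odd precoder of period $\Delta$, $|v^*|\le\varepsilon$ on $(-\Delta/2,\Delta/2)$, and
$$\mathsf P(v^*)=P,\qquad s=v^*(s)-\frac{P}{\mathsf J(v^*)}\,G_{v^*}'(v^*(s)).\tag{2}$$
The strong-interference capacity is
$$C_\infty(P):=\lim_{Q\to\infty}C(P,Q)=\mathsf R(v^*).\tag{3}$$

**II)** As $P\to\infty$,
$$C_\infty(P)=\Lambda(P)-\frac12\log\frac{\pi e}{6}+\frac{3}{100P^4}+O(P^{-5}),\tag{4}$$
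$$C_\infty(P)-R_{\rm IL}(P)=\frac{36}{875P^7}+O(P^{-8}).\tag{5}$$
No inflated lattice precoder, and no time sharing among finitely many of them, attains (3).

***Remarks:***

1. The rate (3) is achievable under every interference distribution. It is therefore also the worst-case capacity studied in [9].
2. Equation (3) is exact at each finite $P\ge P_0$. The proof does not give a numerical value for $P_0$.

***Proof of Theorem 1:***

*Part I)* For $\tau>0$ define
$$j(\tau):=\sup_v\Big[\mathsf R(v)-\frac{\mathsf P(v)}{2\tau}\Big],$$
where all periods are allowed. The first lemma is the reduction of [9], in the form needed here.

*Lemma 1:* If $v$ attains $j(\tau)$, then $\lim_{Q\to\infty}C(\mathsf P(v),Q)=\mathsf R(v)$.

*Proof of Lemma 1:* Put $P=\mathsf P(v)$. Take $T$ uniform over one period and $X=v(S+T)-(S+T)$. For any law of $S$, the power is $P$ and
$$I(T;Y)\ge\log M-h\big((Y+T)\bmod M\big)=\mathsf R(v).$$

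For the converse, let $M$ now be arbitrary. Split the density of $S$ into its infimum on each interval $[kM,(k+1)M)$ and a remainder of total mass $\delta$. Then $\delta\to0$ as $Q\to\infty$. Tell the receiver $k$ if $S$ came from the $k$th flat part, and tell it $S$ otherwise. This information is independent of $T$, so it cannot lower (1).

The remainder contributes at most $\delta\Lambda(P/\delta)$. On the $k$th flat part, let the conditional power be $P_k$ and extend each strategy periodically. Conditionally on this part,
$$I(T;Y)\le \log M-h(Y\bmod M|T)+H(\lfloor Y/M\rfloor)\le j(\tau)+\frac{P_k}{2\tau}+H(\lfloor Y/M\rfloor-k).$$
The integer $\lfloor Y/M\rfloor-k$ has modulus at most $1+|X+Z|/M$. It is zero unless $|X+Z|>\sqrt M$ or $S$ is within $\sqrt M$ of an endpoint. Averaged over the flat parts, its mean modulus and hence its entropy vanish as $M\to\infty$, uniformly in the strategies.

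Letting $Q\to\infty$ and then $M\to\infty$ gives the upper bound $j(\tau)+P/(2\tau)=\mathsf R(v)$. ■

*Lemma 2:* For each period $M$ and each $\tau\ge1$, the functional $\mathsf R-\mathsf P/(2\tau)$ has a maximizer. Every maximizer $v$ is nondecreasing and satisfies, almost everywhere,
$$v(s)\in\arg\max_x\Big[G_v(x)-\frac{(x-s)^2}{2\tau}\Big],\qquad v(s)-s=\tau G_v'(v(s)).\tag{6}$$
The image $\mu$ of Lebesgue measure under $v$ gives mass at most $K\tau$ to each unit interval.

*Proof of Lemma 2:* Allow randomized maps temporarily. Those of bounded power form a weakly compact set, on which $\mathsf R$ is continuous and $\mathsf P$ is lower semicontinuous. Since $\mathsf R$ is bounded for fixed $M$, a maximizer exists.

For any competitor $\tilde v$, nonnegativity of relative entropy gives
$$M\mathsf R(\tilde v)\ge\int_0^M p_{\tilde v}\log p_v=\int_0^M G_v(\tilde v(s))\,ds,$$
with equality at $v$. This forces (6). The maximizing set in (6) is nondecreasing in $s$, so it is a single point except at countably many $s$. Thus $v$ is deterministic and monotone.

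Let $m$ be the largest $\mu$-mass of a closed unit interval. Then $G_v\le\log m+K$ everywhere, and $G_v\ge\log m-K$ on that interval. Since $G_v''\ge-1$, we have
$$G_v(x+G_v'(x))\ge G_v(x)+G_v'(x)^2/2.$$
Hence $|G_v'|\le K$ on the interval. By (6), every point mapped there moves at most $K\tau$, so $m\le K\tau$. ■

We next decompose the functional into cells. Put $r=\sqrt\tau$ and $\ell_0=\sqrt{12}$, and let $U$ be uniform on $[-\frac12,\frac12]$. Partition the $s$-axis periodically into intervals, called *cells*. On a cell with midpoint $m$ and length $L=\ell r$, write
$$v(m+Lu)=m+\zeta r+w(u),\qquad \mathbb Ew(U)=0.$$
The parameter of the cell is $z=(\ell,\zeta,w)$, with norm given by $\|z\|^2=\ell^2+\zeta^2+\mathbb Ew^2$.

Let $p_i$ be the part of $p=p_v$ contributed by cell $i$. Summing over the cells of one period gives
$$\mathcal L:=M\Big[\mathsf R-\frac{\mathsf P}{2\tau}\Big]=\sum_i\big(F(z_i)+O_i\big),\qquad O_i:=\int_{\mathbb R}p_i\log\frac p{p_i},\tag{7}$$
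where
$$F(z)=\ell r\Big[j_0-f(\ell)-\frac{\zeta^2}2-\mathsf I(w)+\frac{\ell\,\mathbb E[Uw]}r-\frac{\mathbb Ew^2}{2r^2}\Big],\tag{8}$$
$$j_0:=\log(\ell_0r)-h(Z)-\frac12,\qquad f(\ell):=\frac{\ell^2}{24}-\frac12-\log\frac{\ell}{\ell_0}.$$
The function $f$ is nonnegative and vanishes only at $\ell_0$. Since $\log(1+x)\le\sqrt x$, the overlap terms satisfy
$$0\le p_i\log\frac p{p_i}\le\sum_{k\ne i}\sqrt{p_ip_k}.\tag{9}$$

Let $\mathcal B$ be the convex set of parameters with $|\ell-\ell_0|$, $|\zeta|$ and $\|w\|_\infty$ all at most $\varepsilon$.

*Lemma 3:* For small $\varepsilon$ and large $\tau$, the function $\mathcal L(z_1,\dots,z_n)$ is strongly concave on $\mathcal B^n$ for every $n$. Here the period is $r\sum_i\ell_i$. Moreover, $O_i\le e^{-c\tau}$.

*Proof of Lemma 3:* Dots denote derivatives along a segment. We have $(\ell f)''=\ell/4-1/\ell$, which exceeds $1/2$ near $\ell_0$. By (F2), all mixed second derivatives of $F/r$ are $O(\varepsilon+1/r)$, and
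$$\ddot F\le-\tfrac r4\|\dot z\|^2.$$

To differentiate $O_i$, measure $y$ from the point $m_i+\zeta_i r$. Put $x_k=\log(p_k/p_i)$ and $\theta_k=p_k/p$. Let $E_{ik}$ be the sum of $\|\dot z_l\|^2$ over the cells from $i$ to $k$ inclusive.

The center $d_k$ of $p_k$ is affine in the parameters, and $3r|k-i|\le|d_k|\le4r|k-i|$. Within cell $k$, the posterior density of $U$ given $y$ is at most $e^{2\varepsilon(|y-d_k|+\varepsilon)}$. Differentiating under the expectation therefore gives, for $k\ne i$,
$$(\dot p_i/p_i)^2+|\ddot p_i/p_i|+\dot x_k^2+|\ddot x_k|\le e^{K(|y|+r|k-i|)}E_{ik}.$$

The first derivative of $\log(p/p_i)$ is $\sum_{k\ne i}\theta_k\dot x_k$. Its second derivative has modulus at most $\sum_{k\ne i}\theta_k(|\ddot x_k|+2\dot x_k^2)$. Using (9) and $p_i\theta_k\le\sqrt{p_ip_k}$, we obtain
$$|\ddot O_i|\le\sum_{k\ne i}E_{ik}\int\sqrt{p_ip_k}\,e^{K(|y|+r|k-i|)}dy\le\sum_{k\ne i}e^{-c\tau(k-i)^2}E_{ik}.$$
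The last step uses $\sqrt{p_ip_k}\le Kr\,e^{-c(y^2+d_k^2)}$, which also gives $O_i\le e^{-c\tau}$. Consequently $\sum_i|\ddot O_i|\le e^{-c\tau}\sum_i\|\dot z_i\|^2$, uniformly in $n$. ■

Fix such an $\varepsilon$. Let $j_1$ be the supremum of $\mathcal L(z)/L$ over one-cell precoders with $z\in\mathcal B$. Taking $z=(\ell_0,0,0)$ shows $j_1\ge j_0$. The strongly concave function $\mathcal L(z)-j_1L$ has supremum zero and a unique maximizer $z_\tau$.

Averaging over cyclic shifts, with $\bar z=\frac1n\sum_iz_i$, gives
$$\mathcal L(z_1,\dots,z_n)\le n\mathcal L(\bar z)\le j_1\sum_iL_i\qquad\text{on }\mathcal B^n.\tag{10}$$
Equality requires $z_i=z_\tau$ for all $i$. The next lemma removes the restriction to $\mathcal B$.

*Lemma 4:* For large $\tau$, $j(\tau)=j_1$. It is attained only by translates of the precoder $z_\tau$.

*Proof of Lemma 4:* Replace the period $M$ by a large multiple, and choose $B\in[\sqrt r,2\sqrt r]$ with $M/B$ an integer. It suffices to treat a maximizer $v$ from Lemma 2.

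*Step 1: Choosing cells.* Let $A_k=[(k-1)B,(k+2)B)$. By averaging, we can choose cut points $b_k\in[kB,(k+\frac12)B]$, periodically, such that
$$\int_{A_k}\Pr\{Z>|x-b_k|\}\,\mu(dx)\le\frac{2\mu(A_k)}B.$$
Let cell $k$ be $v^{-1}([b_k,b_{k+1}))$. It is an interval of length $L_k$, possibly zero.

Split the integral at $b_k$ and apply the Cauchy–Schwarz inequality on each side. This gives $\int\sqrt{p_{k-1}p_k}\le3\mu(A_k)/\sqrt B$. The set $A_k$ is covered by four consecutive intervals between cut points.

For $|i-k|\ge2$, the images of cells $i$ and $k$ are at least $(|i-k|-1)B/2$ apart. Hence $\int\sqrt{p_ip_k}\le(L_i+L_k)e^{-cB^2(i-k)^2}$. By (9),
$$O_i\le KB^{-1/2}\sum_k2^{-|i-k|}L_k.\tag{11}$$

Define the *defect* of a nonempty cell as $d=f(\ell)+\zeta^2/2+\mathsf I(w)$. Since $|w|\le2B$ and $\ell\le K(1+f(\ell))$, equation (8) gives
$$F\le L\,(j_0-d/2+KB/r).\tag{12}$$

Call a cell *good* if $d\le\delta$, and *bad* otherwise. Call a good cell *clean* if, on each side, the next good cell is separated from it by bad cells of total length less than $\delta r$.

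*Step 2: Clean cells are tight clusters.* In this step, $o(1)$ tends to zero uniformly as $\delta\to0$ and $\tau\to\infty$. A good cell has $\ell=\ell_0+o(1)$ and $\zeta=o(1)$. By (F1), all but an $o(1)$ fraction of it is mapped within $o(1)$ of a point $x_0$.

Suppose the cell is clean. The images of the neighboring good cells are at distance $(\ell_0+o(1))r>3r$ from $x_0$. Outside the concentrated part just described, the mass between these images is $o(r)$. More distant mass is controlled by Lemma 2. Therefore
$$G_v(x_0+x)=\log L-h(Z)-x^2/2+o(1)\qquad(|x|\le5).\tag{13}$$
Passage to the limit is justified by $p(x_0+y)\ge\frac L2\varphi(|y|+1)$, together with the upper bounds $p(x_0+y)\le KL$ for $|y|\le2r$ and $p\le K\tau$ everywhere. For $5\le|x|\le2r$, Jensen's inequality gives
$$G_v(x_0+x)\le\log L+\log\Big(\frac{e^{-25/4}}{\sqrt{4\pi}}+o(1)\Big)<G_v(x_0)-3.$$

If $|v(s)-x_0|\le2r$, then $s$ lies between the neighboring good cells, so $|s-x_0|\le2r$. Comparing $v(s)$ with $x_0$ in (6) gives $G_v(v(s))\ge G_v(x_0)-2$, and thus $|v(s)-x_0|\le5$. The same comparison now gives $G_v(v(s))\ge G_v(x_0)-10/r$. By (13), $|v(s)-x_0|=o(1)$.

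Enlarge each clean cell to contain all such $s$. This absorbs at most one adjacent bad cell. Fix $\delta$ small. For large $\tau$, the following then hold:

- Every clean cell has its parameter in $\mathcal B$.
- Its image is at distance at least $r$ from the rest of $\mu$.
- Nothing remains between two consecutive good cells that are both clean, because $\ell_0<4$.

*Step 3: Counting defects.* If all remaining cells are clean, (10) finishes the proof. Otherwise let $D>0$ be the total length, per period, of the remaining bad cells.

Each good cell that is not clean borders a bad stretch of length at least $\delta r$, and no part of that stretch was absorbed. There are thus at most $2D/(\delta r)$ such cells. It follows that the non-clean cells have total length at most $9D/\delta$, and that there are at most $2D/(\delta r)$ maximal runs of clean cells.

Consider one run, and let $p_{\rm in}$ be its contribution to $p$. Replacing $p$ by $p_{\rm in}$ in its overlap terms lowers their sum by at most
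$$\int\sqrt{p_{\rm in}(p-p_{\rm in})}\le1,$$
by the separation in Step 2 and the mass bound in Lemma 2. Repeating the run periodically can then only raise these terms. By (10), the run contributes to (7) at most $j_1$ times its length, plus one.

For the non-clean cells use (11) and (12). In the sum of (11), the terms from clean cells add at most $KB^{-1/2}r$ per run. Since $j_0\le j_1$,
$$\mathcal L\le j_1M-\frac{\delta D}2+K\Big(\frac Br+B^{-1/2}\Big)\frac D\delta .$$
For large $\tau$ this is strictly less than $j_1M$. ■

It remains to identify $z_\tau$. Reflection and uniqueness show that $\zeta=0$ and that $w$ is odd. Equation (8) gives $f(\ell)=O(1/r)$. Hence $\ell$ is interior, and the power is $\tau(1+o(1))$.

By strong concavity, $z_\tau$ depends continuously on $\tau$. Every sufficiently large $P$ is therefore the power of some $z_\tau$, and Lemma 1 gives (3).

Now write $S=LU$ and $Y=w(U)+Z$, and vary $L$ with $w$ fixed. The rate is unchanged when $L$ and $Y$ are scaled together. Gaussian integration by parts thus gives
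$$L\,\partial_L\mathsf R=-\mathbb E[Y(\log p)'(Y)]=\mathsf J-\mathbb E[wG_v'(w)].$$
Also $L\,\partial_L\mathsf P=-2\mathbb E[S(w-S)]$. Using the equation in (6),
$$L\,\partial_L\Big[\mathsf R-\frac{\mathsf P}{2\tau}\Big]=\mathsf J-\frac{\mathsf P}{\tau}.\tag{14}$$
Thus $\tau=P/\mathsf J$, which proves (2).

Conversely, take any pair as in Part I and put $\tau=P/\mathsf J$. The power equation gives $\Delta=\sqrt{12P}+O(1)$. The quantity $1-\mathsf J$ is the least mean-square error in estimating $v^*(s)$ from $v^*(s)+Z$ under a flat prior on $s$. Rounding to $\Delta\mathbb Z$ bounds it by $\varepsilon^2+o(1)$. The parameter of the pair therefore lies in $\mathcal B$.

By (2) and (14), this parameter is a critical point of $\mathcal L/L$, with some value $j'$. It then maximizes the concave function $\mathcal L-j'L$, so $j'=j_1$ and the parameter is $z_\tau$. Two such solutions with the same power have the same rate by Lemma 1. They therefore maximize the same functional, and they coincide by Lemma 4.

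*Part II)* Put $\beta=P^{-1/2}$ and $\xi=\sqrt{12}\,U$. Then $\mathbb E\xi^2=1$, $\mathbb E\xi^4=9/5$ and $\mathbb E\xi^6=27/7$.

On $[-\varepsilon,\varepsilon]$ we have $G_{v^*}''\le-1+\varepsilon^2+o(1)$, and $G_{v^*}'(0)=0$. By (6), the optimal $w$ satisfies $\|w\|_\infty=O(\beta)$.

For any odd $w$ of this size, the power is $P$ when $\Delta=\sqrt{12}\,\sigma(w)$, where
$$\sigma(w)=\mathbb E[\xi w]+\sqrt{P-\mathbb Ew^2+(\mathbb E[\xi w])^2}.$$
By Lemma 3, the rate is $\log\sqrt{12}-h(Z)+\Psi(w)+O(e^{-cP})$, with $\Psi=\log\sigma-\mathsf I$. The standard inflated lattice corresponds to $w=\beta\xi$.

The Hessian of $\log\sigma$ is $O(\beta^2)$. With $\Omega=w-\beta\xi$, (F2) gives
$$\Psi(w)-\Psi(\beta\xi)=\mathbb E[g\Omega]-\tfrac12(1+O(\beta^2))\|\Omega\|^2.\tag{15}$$
Here $g=\beta\xi/(1+\beta^2)+(\varphi*\log p)'(\beta\xi)$, and $p$ now denotes the density of $\beta\xi+Z$.

Let $p_G$ be the $\mathcal N(0,1+\beta^2)$ density, with monic orthogonal Hermite polynomials $H_k$. The moments $m_k=\mathbb EH_k(\beta\xi+Z)$ vanish for $k=2$ and for odd $k$. Also $m_4=-6\beta^4/5$ and $m_k=O(\beta^k)$. Taylor's theorem in $\beta$ gives
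$$\log\frac{p(y)}{p_G(y)}=\sum_{k=4,6}\frac{m_kH_k(y)}{k!\,(1+\beta^2)^k}+\beta^8e_\beta(y).$$
The remainder $e_\beta$ is even. Because $\xi$ is bounded, $e_\beta$ and its derivatives have polynomial bounds that are uniform in $\beta$.

The corresponding expansion of $p/p_G$ yields
$$D(p\|p_G)=\frac{m_4^2}{48}+O(\beta^{10})=\frac{3\beta^8}{100}+O(\beta^{10}).$$
Thus $R_{\rm IL}(P)$ has the expansion on the right of (4).

Convolution with $\varphi$ turns $H_k$ into the monic Hermite polynomial for variance $\beta^2$. Hence, uniformly in $\xi$,
$$g=-\tfrac15\beta^7(\xi^3-3\xi)+O(\beta^9).$$
The maximum of (15) is $\frac12(1+O(\beta^2))\|g\|^2$, and the choice $\Omega=g$ attains it to this accuracy. Since $\mathbb E(\xi^3-3\xi)^2=72/35$, we obtain (5) and then (4).

Finally, (15) shows that the optimum satisfies $\|\Omega-g\|=O(\beta^8)$. So $v^*$ is not linear on its cell, after increasing $P_0$ if necessary. Every component of an optimal time-sharing scheme must attain $j(\tau)$, and Lemma 4 excludes all inflated lattices. ■

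### *III-B) The single-user channel with weak interference:*

Linear cancellation [10] sends a Gaussian codeword minus $(1-\beta)S$. Its best rate is
$$R_{\rm lin}:=\max_\beta\Lambda\Big(\frac{P-(1-\beta)^2Q}{N+\beta^2Q}\Big)=\frac12\log\frac{P+N-Q+\sqrt{(P+N-Q)^2+4QN}}{2N}.\tag{16}$$

***Theorem 2 (Weak interference):*** Let $\gamma=\frac\pi4\log^22\approx0.377$. For every $\eta\in(0,\gamma)$ there is a $\kappa>0$ such that the following holds whenever $Q\le\kappa(P+N)$.

**I)** At every SNR,
$$C(P,Q)\le R_{\rm lin}+\exp\Big\{-(\gamma-\eta)\frac{P+N}Q\Big\}.$$

**II)** If also $P\ge N$, then
$$C(P,Q)\ge R_{\rm lin}+\exp\Big\{-(\gamma+\eta)\frac{P+N}Q\Big\}.$$

In addition, $C(P,Q)>R_{\rm lin}$ for all positive $P,Q,N$.

***Proof of Theorem 2:***

Let $N=1$ and $S=\sqrt Q\,\xi$, with $\xi$ now standard normal. Let $\beta\in(0,1)$ attain (16), and put
$$b=\beta\sqrt Q,\qquad\sigma^2=P+1-Q+2\beta Q,\qquad a=\sqrt Q/\sigma^2.$$
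Stationarity in (16) gives $\sigma^2=(1+b^2)/\beta$ and $a=b/(1+b^2)$. As $Q/(P+1)\to0$, we have $a,b\to0$ and $\sigma^2/(P+1)\to1$, uniformly in $P$.

For a fixed strategy put $V=S+X$, which is a function of $\xi$. Define
$$\Gamma(V):=a(\mathbb E[\xi V]-b)-\mathsf I(V)+\Lambda(b^2).$$
Note that $\Gamma(b\xi+m)=0$ for every constant $m$.

Let $p_G=\mathcal N(0,\sigma^2)$. Expand $D(P_{Y|T}\|p_G)$ using $\mathbb EV^2=\mathbb EX^2+2\sqrt Q\,\mathbb E[\xi V]-Q$. This gives the identity
$$I(T;Y)=R_{\rm lin}+\frac{\mathbb EX^2-P}{2\sigma^2}+\mathbb E\,\Gamma(V_T)-D(P_Y\|p_G).\tag{17}$$

We also need an elementary inequality. If $x=x_1+x_2>-1$ and $x_2\ge0$, then
$$(1+x)\log(1+x)-x\le4x_1^2+x_2\log(1+3x_2).\tag{18}$$
The left side is at most $x\log(1+x)\le x^2$, which settles the case $x_2\le|x_1|$. Otherwise put $\lambda=\log(1+2x_2)$. The left side is then at most $(x_2+|x_1|)\lambda\le x_2\lambda+4x_1^2+\lambda^2/16$, and
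$$\frac{\lambda^2}{16}\le\frac{x_2^2}{4(1+2x_2)}\le x_2\log\frac{1+3x_2}{1+2x_2}.$$

*Part I)* Put $\theta=\sqrt{\pi/2}\,\log2$, so that $\gamma=\theta^2/2$. The next lemma says that a strategy can improve on the linear ones only by using amplitudes near $\theta/a$ or larger.

*Lemma 5:* For $\nu\in(0,1)$ let $\psi(x)=(a|x|-(1-\nu)\theta)_+^2$. There is a constant $K_\nu$ such that, for all sufficiently small $b$ and every square-integrable $V=v(\xi)$,
$$\Gamma(V)\le K_\nu\,\mathbb E\psi(V).$$

*Proof of Lemma 5:* We distinguish two cases, using a small absolute constant $\delta$.

*Case 1: $\mathsf I(V)\le\delta$.* Here $o(1)$ tends to zero as $\delta,b\to0$. Choose $m$ so that $\Theta:=V-b\xi-m$, clipped to $[-0.1,0.1]$, has mean zero. Let
$$E=\{|\Theta|>0.1\},\qquad q=\Pr(E),\qquad\Theta_0=\Theta 1_{E^c}.$$
By (F1), $q=o(1)$. Also $|\mathbb E\Theta_0|\le q$.

Put $Y_0=b\xi+Z$. Expanding the entropy of $Y_0+\Theta$ gives
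$$\Gamma(V)=D(P_{Y_0+\Theta}\|P_{Y_0})-\frac{\mathbb E\Theta^2}{2(1+b^2)}.\tag{19}$$
Write the likelihood ratio as $1+x_1+x_2$, where $x_2$ is the contribution of $E$. Then
$$x_1=\mathbb E[\Theta_0Z|Y_0]+\mathbb E\big[e^{\Theta_0Z-\Theta_0^2/2}-1-\Theta_0Z\,\big|\,Y_0\big]-\Pr(E|Y_0).$$

We bound these three terms in Hermite coordinates, as in [16]. Let $\rho^2=b^2/(1+b^2)$, and let $t_k$ be the orthonormal Hermite coefficients of $\Theta_0$. The squared norm of the first term is
$$\sum_kt_k^2(k+1)\rho^{2k}(1-\rho^2)\le q^2+2b^2\mathbb E\Theta_0^2.$$
The second has squared norm at most $\mathbb E[e^{\Theta_0^2}-1-\Theta_0^2]\le0.01\,\mathbb E\Theta_0^2$. The third has squared norm at most $q^2+b^2q$. Hence
$$4\|x_1\|^2\le\tfrac14\mathbb E\Theta_0^2+o(q).\tag{20}$$

If $q=0$, then (18)–(20) give $\Gamma\le0$. Otherwise put
$$\lambda=\log\frac1q,\qquad t=\frac{(Y_0+\Theta)^2}{2(1+b^2)}-\frac{3\lambda}4.$$
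The event $E$ contributes at most $q/\sqrt{2\pi}$ to the output density. The last term of (18) therefore integrates to at most $\mathbb E[1_Et_+]+4q^{5/4}$.

Define the error variable
$$e=(51Y_0^2-\lambda/2)_++(\xi^2/8-\lambda/2)_+.$$
Gaussian tails give $\mathbb E(\xi^2/8-\lambda/2)_+=o(q)$. Since $Y_0^2\le2Z^2+2b^2\xi^2$ and $Z$ is independent of $E$, it follows that $\mathbb E[1_Ee]=o(q)$.

On $E\cap\{\Theta^2\le25\lambda\}$, use $(Y_0+\Theta)^2\le1.01\Theta^2+101Y_0^2$ to get
$$t_+\le0.495\,\Theta^2+e\le\frac{\Theta^2}{2(1+b^2)}-c+e.$$

On $\{\Theta^2>25\lambda\}$, a negative $t$ forces $|Y_0|>3\sqrt\lambda$, so $t_-\le e$. Expand $t$ and use $a\Theta\xi\le2a^2(V-m)^2+\xi^2/8$. This gives
$$t_+\le\frac{\Theta^2}{2(1+b^2)}+\frac{\Theta Z}{1+b^2}+4a^2(V^2+m^2)-\frac\lambda5+Ke.$$
The term in $\Theta Z$ integrates to zero over this event. Moreover, $a^2V^2\le K+2\psi(V)$. Since $|V-m|\le1$ with probability at least $1/2$, also $a^2m^2\le K+K\mathbb E\psi(V)$.

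Since $\lambda$ is large, combining these bounds with (18)–(20) gives
$$\Gamma(V)\le-cq+o(q)+K\mathbb E\psi(V).$$
This proves the claim in Case 1 and fixes $\delta$.

*Case 2: $\mathsf I(V)>\delta$.* We first show that every finite-valued function $\hat V$ of $\xi$ satisfies
$$\mathbb E[\xi\hat V]\le\|\hat V\|_\infty H(\hat V)/\theta.\tag{21}$$
Let $\Phi$ be the normal distribution function, $g(u)=\varphi(\Phi^{-1}(u))$, and $h_2$ the binary entropy. If $u=\Pr\{\mathbb E[\xi|\hat V]>0\}$, then $\mathbb E[\xi\hat V]\le2\|\hat V\|_\infty g(u)$ and $H(\hat V)\ge h_2(u)$. It suffices to show that $k:=h_2-2\theta g$ is nonnegative.

We have $k(0)=k(\frac12)=k'(\frac12)=0$ and
$$k''=\frac{2\theta}{g(u)}-\frac1{u(1-u)}.$$
The ratio $g(u)/(u(1-u))$ is the sum of the normal hazard rates at $\pm\Phi^{-1}(u)$. The normal hazard rate is convex [17]. So on $(0,\frac12]$ this ratio decreases from infinity to $4/\sqrt{2\pi}<2\theta$. Thus $k$ is first concave and then convex there, which gives $k\ge0$ and proves (21).

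Now clip $V$ to $[-A,A]$, with $A=(1-\nu)\theta/a$, obtaining $\bar V$. For any $K_\nu>0$,
$$a\mathbb E[\xi(V-\bar V)]\le K_\nu\mathbb E\psi(V)+\frac1{4K_\nu}.$$
Round $\bar V$ to a randomly shifted grid of step $a^{-1/2}$, obtaining $\hat V$. The grid indices of $\bar V$ and of the clipped value of $V+Z$ differ in mean modulus by at most $\sqrt a$. For some shift, therefore, $H(\hat V)\le\mathsf I(V)+o(1)$ as $b\to0$. By (21),
$$\Gamma(V)\le K_\nu\mathbb E\psi(V)+\frac1{4K_\nu}-\frac{\nu\delta}2+o(1).$$
Taking $K_\nu\ge1/(\nu\delta)$ completes the proof. ■

The function $\psi$ is convex, so $\mathbb E\psi(V)\le\mathbb E\psi(Y)$. Combine (17), Lemma 5 and the variational formula for relative entropy:
$$I(T;Y)-R_{\rm lin}\le\log\mathbb E_{p_G}e^{K_\nu\psi(Y)}\le2\exp\Big\{-\frac{(1-\nu)^2\theta^2\sigma^2}{2Q}\Big\}.$$
The last step holds for small $Q/\sigma^2$, because $aY\sim\mathcal N(0,Q/\sigma^2)$ under $p_G$. Taking $\nu$ small proves Part I.

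*Part II)* Mix two kinds of strategy, with $U$ and $U'$ independent centered Gaussians included in $T$:

- With probability $\epsilon$, use $V=U'+A\operatorname{sign}\xi$, where $\operatorname{Var}U'=\sigma^2-1$ and $A=(1+\nu)\theta/a$.
- Otherwise use $V=U+b\xi$, where $\operatorname{Var}U=\sigma^2(1-\beta)-\vartheta$.

Put $k=A/\sigma$, which tends to infinity, and $\epsilon=e^{-(1+\nu)k^2/2}$. The power equals $P$ for some $\vartheta=O(\epsilon A^2)$. This choice is feasible because $P\ge1$ keeps $1-\beta$ away from zero.

The linear strategies have $\Gamma=0$. The others have
$$\Gamma\ge aA\sqrt{2/\pi}-ab-\log2=\nu\log2-o(1).$$

Apply (18) to $dP_Y/dp_G$, with $x_2$ the contribution of the rare strategies. Then $\|x_1\|^2=O(\epsilon^2k^4)=o(\epsilon)$. Under the rare strategies, $Y/\sigma=\pm k+Z'$ with $Z'$ standard normal, and $x_2(Y)\le e^{-\nu k^2/2+k|Z'|}$. Hence $D(P_Y\|p_G)=o(\epsilon)$.

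By (17), the rate exceeds $R_{\rm lin}$ by at least $\epsilon(\nu\log2-o(1))$. Since $k^2=(1+\nu)^2\theta^2\sigma^2/Q$, Part II follows.

For arbitrary positive $P,Q,N$, fix $A$ so large that $\Gamma>0$, and let $\epsilon\to0$. The same estimates give $D(P_Y\|p_G)=o(\epsilon)$, so $C(P,Q)>R_{\rm lin}$. ■

### *III-C) The two-user MACCM and MACCE:*

For private powers $q_i\in[0,P_i]$, put
$$q=q_1+q_2,\qquad P_c=\big(\sqrt{P_1-q_1}+\sqrt{P_2-q_2}\big)^2.$$
Let $\mathcal R_{\rm CM}$ be the region
$$\bigcup_{q_1,q_2:\ P_c\ge Q}\left\{\begin{array}{l}0\le R_0,R_1,R_2\\ R_1\le\Lambda(q_1/N),\quad R_2\le\Lambda(q_2/N)\\ R_1+R_2\le\Lambda(q/N)\\ R_0+R_1+R_2\le\Lambda\big((q+P_c-Q)/N\big)\end{array}\right\}.\tag{22}$$
Let $\mathcal R_{\rm CE}$ consist of the pairs $(R_1'+R_1'',R_2'+R_2'')$ such that
$$0\le R_1''\le C_{12},\qquad 0\le R_2''\le C_{21},\qquad (R_1''+R_2'',R_1',R_2')\in\mathcal R_{\rm CM}.$$

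Both regions are achievable [1]. Encoder $i$ cancels the fraction $\sqrt{(P_i-q_i)/P_c}$ of the interference, and the remaining power is used on the resulting interference-free MAC.

***Theorem 3 (Cooperative encoders):*** Let $\eta$ and $\kappa$ be as in Theorem 2. Assume $Q\le P_1+P_2$ and $Q\le\kappa(P_1+P_2+N)$, and put
$$g:=\frac{QN}{2(P_1+P_2+N-Q)^2}+\exp\Big\{-(\gamma-\eta)\frac{P_1+P_2+N}Q\Big\}.$$

**I)** Every achievable triple of the MACCM can be brought into $\mathcal R_{\rm CM}$ by lowering its coordinates by a total of at most $g$.

**II)** For all $C_{12},C_{21}\ge0$, every achievable pair of the MACCE can be brought into $\mathcal R_{\rm CE}$ in the same way.

***Remarks:***

1. Under these assumptions, without cooperation and with $P_1,P_2\ge Q/4$, the sum capacity is within $g$ of $\Lambda\big((P_1+P_2-Q/2)/N\big)$. As $N\to0$, the interference-free bound leaves a gap of order $Q/(P_1+P_2)$, whereas $g$ becomes exponentially small in $(P_1+P_2)/Q$.
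2. For every $Q$, the largest total rate of the MACCM is $C\big((\sqrt{P_1}+\sqrt{P_2})^2,Q\big)$, attained by proportional inputs. This is also the sum capacity of the MACCE whenever $C_{12}+C_{21}$ is at least as large. Theorem 1 therefore gives these sum capacities exactly in the strong-interference limit, provided $(\sqrt{P_1}+\sqrt{P_2})^2\ge P_0N$.

***Proof of Theorem 3:***

*Part I)* For a given code put
$$q_i=\frac1n\sum_t\mathbb E\operatorname{Var}(X_{i,t}|W_0,S^n).$$
The inputs are independent given $(W_0,S^n)$. Reveal these variables to the receiver, together with the other private message when bounding an individual rate. Fano's inequality and the Gaussian entropy bound give, up to vanishing terms,
$$R_i\le\Lambda(q_i/N),\qquad R_1+R_2\le\Lambda(q/N).\tag{23}$$

The conditional mean of input $i$ has power at most $P_i-q_i$. Thus $X_1+X_2$ is a causal single-user input of power at most $q+P_c$, and
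$$R_0+R_1+R_2\le C(q+P_c,Q).\tag{24}$$
Passing to a subsequence on which $(q_1,q_2)$ converges removes the vanishing terms.

We have $q+P_c\ge P_1+P_2$. For $P\ge Q$, equation (16) gives
$$R_{\rm lin}-\Lambda\Big(\frac{P-Q}N\Big)\le\frac{QN}{2(P+N-Q)^2}.$$
By Theorem 2, after lowering the rates by a total of at most $g$, all the inequalities in (22) hold. It remains to arrange $P_c\ge Q$.

For the lowered rates put $e_i=N(e^{2R_i}-1)$ and $q'=N(e^{2(R_1+R_2)}-1)$. Then $e_i\le q_i$ and $e_1+e_2\le q'\le q$. Choose $q_i'\in[e_i,q_i]$ with sum $q'$. These powers still satisfy (23), and their coherent power obeys
$$P_c'\ge P_c+q-q'.$$
The last inequality of (22) gives $q'\le q+P_c-Q$. Therefore $P_c'\ge Q$ and $q'+P_c'\ge q+P_c$. The lowered triple belongs to $\mathcal R_{\rm CM}$.

*Part II)* Given the conference transcript, the messages remain independent [6]. Repeat the argument with the transcript in place of $W_0$, as in [6], [7]. This gives (24) with $R_0=0$. It also gives the three bounds in (23), with $C_{12}$, $C_{21}$ and $C_{12}+C_{21}$ added to their right sides, respectively.

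Put $R_1''=\min(R_1,C_{12})$, $R_2''=\min(R_2,C_{21})$ and $R_i'=R_i-R_i''$. The triple $(R_1''+R_2'',R_1',R_2')$ satisfies (23) and (24). The argument of Part I lowers it into $\mathcal R_{\rm CM}$ at total cost at most $g$. Distributing the decrease of its first coordinate between $R_1''$ and $R_2''$ gives the required pair in $\mathcal R_{\rm CE}$. ■

## IV. CONCLUSION

The strong-interference capacity of the dirty tape channel has been determined exactly above an absolute SNR threshold, together with its optimal precoder. Under weak interference, linear cancellation is optimal up to an exponentially small term, whose exponent is exact when the SNR is at least one. This also yields nearly tight converses for the causal Gaussian regions of [1] in the weak-interference regime. A numerical value for the threshold, the capacity at lower SNR or intermediate interference power, and the strong-interference region under partial cooperation remain open.
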